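# Few Rounds Suffice: Near-Optimal Convex Load Balancing over Cloud Networks with Independent Markov Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Geographical load balancing couples decisions across time through batteries and queues, and across space through requests that cannot wait. This paper determines, up to a logarithmic factor, how many communication rounds are needed in the worst case to approach the best centralized causal policy. Costs are convex with bounded marginal prices, link costs are deterministic, and the nodes have mutually independent Markov inputs. We prove that $O(\epsilon^{-1}\log(2m\theta\omega/\epsilon))$ one-hop rounds per slot suffice for an excess cost of $\epsilon$ per unit of throughput capacity. Here $m$ counts workload classes, $\theta$ is a local mixing parameter, and $\omega$ is the ratio of the largest to the mean node capacity. The bound does not otherwise depend on the network size, the degrees, or the storage capacities. Conversely, $\Omega(1/\epsilon)$ rounds can be necessary, and independence cannot be dropped. The policy behind the upper bound depends on the input statistics and is not claimed to be efficiently computable. For storage of size $B$ whose cost depends only on level changes, we also give an explicit statistics-free algorithm. It uses $\mathrm{poly}(m\omega/\epsilon)$ rounds of short messages and pays an additional $O(\theta/B)$ per storage unit.

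**Index Terms**—Data center, energy storage, distributed control, locality, network resource allocation, stochastic programming

## 1 Introduction

A cloud provider collects requests at mapping nodes (MNs) and serves them at data centers (DCs), under fluctuating demands, renewable supplies and electricity prices. Moving work between sites lowers the cost, and so does storing work or energy. The optimal controller solves a dynamic program on the state of the entire network. A deployed controller must instead act after a few exchanges between neighbors. This paper asks how much that restriction costs.

Lyapunov and stochastic dual methods handle the coupling across time by replacing storage limits with average constraints [2], [3]. Our starting point is the DGLB algorithm of Chen, Marques and Giannakis [1], which adds a fast dual loop to coordinate MNs and DCs within each slot. Its analysis leaves two gaps. The bound on the excess cost has a floor set by the battery size. Also, each slot problem is assumed to be solved exactly, by a method whose iteration bound grows with the network. Tens of iterations were enough in the eight-node tests of [1], but this does not show what happens at scale.

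Without prior knowledge of the instance, even a constant-factor approximation of fractional matching requires a number of rounds that grows with the degree [4]. Positive results on locality usually rest on the decay of correlations or sensitivities. They cover static random decision networks of bounded degree [5], strongly convex flows [6], and linear-quadratic control on graphs of limited growth [7]. Those hypotheses need not hold with hard storage limits, piecewise linear tariffs and dense connectivity.

Independent randomness is known to help in one-shot problems. It allows constant-factor approximate matchings in a constant number of rounds [8]. It also yields near-optimal sparse subgraphs for matching [9]–[13], on which local algorithms can then be run. We therefore make no claim of novelty for one-shot matching. Sparse designs are also known for single-period and multiperiod production systems [14], [15]. These results do not address general convex costs with finite storage, where the benchmark is the optimal *causal* policy and cannot be computed separately for each realization.

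The present paper competes with that benchmark on an arbitrary graph. We assume convex costs with bounded marginal prices, deterministic link costs, and independent local Markov inputs. Bounded prices mean that workload may be shed at a finite penalty. The contributions are as follows.

**C1)** We prove that a policy with $O(\epsilon^{-1}\log(2m\theta\omega/\epsilon))$ rounds per slot comes within $\epsilon$ per unit of throughput capacity of the centralized causal optimum, for any storage capacities (Theorem 1). If link costs are linear and bandwidths do not bind, the policy needs only a fixed subnetwork of degree $\mathrm{poly}(m\theta\omega/\epsilon)$. These are existence results, and they place no limit on message length or computation.

**C2)** For storage whose cost depends only on level changes, we give a two-timescale algorithm that learns the diagonal weights of its fast loop. It needs no statistics and runs $\mathrm{poly}(m\omega/\epsilon)$ rounds of short messages per slot. It pays an additional $O(\theta/B)$ per storage unit of size $B$ (Theorem 2).

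**C3)** We show that $\Omega(1/\epsilon)$ rounds are necessary on a ring (Theorem 3). Without independence, the number of rounds can be linear in the network size (Proposition 5).

The main step is to show that any causal policy can be replaced, at a small cost, by one whose link flows never exceed a fixed multiple of the original mean flows. The proof separates frequent from rare link usage, following the crucial/non-crucial split used in [9]. It decorrelates the rare part by Gaussian observations, an idea from [16], [17]. It then simulates the conditioned input online by Marton's sequential coupling [18]; see [19] for causal transport.

*Paper Outline.* Section 2 sets up the model, and Section 3 constructs static link weights. Section 4 turns them into distributed policies, whose guarantees appear in Section 5. Section 6 gives lower bounds, and Section 7 concludes.

## 2 Modeling Preliminaries

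Time is slotted, $t=1,2,\ldots$. The MNs and DCs are the $n$ nodes of a simple graph with no isolated nodes. The graph need not be bipartite. Unmarked vector norms are Euclidean, and the constants in $O(\cdot)$ in the formal statements are absolute.

### 2.1 Workloads and Network Constraints

There are $m$ workload classes, which may be interactive or delay-tolerant. In slot $t$, link $e$ carries a flow $x_{e,t}\in\mathbb R_+^m$. The load sent or received by node $i$ is $\ell_{i,t}:=\sum_{e\ni i}x_{e,t}$. Bandwidth and throughput limits require

$$X_{e,t}:=\|x_{e,t}\|_1\le \bar X_e, \tag{1}$$

$$\|\ell_{i,t}\|_1\le\bar\ell_i, \tag{2}$$

where $\bar\ell_i>0$. We choose the workload unit so that $\max_i\bar\ell_i=1$. The total capacity is $U:=\sum_i\bar\ell_i$, and $\omega:=n/U$ is the ratio of the largest to the mean capacity.

### 2.2 Storage and Operation Costs

The vector $y_{i,t}$ collects the battery levels and queue lengths of node $i$, measured from their initial values. It obeys

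$$y_{i,0}=0,\qquad (y_{i,t-1},y_{i,t})\in\mathcal Z_i. \tag{3}$$

The random state $s_{i,t}$ collects local demands, renewables and prices. The network cost in slot $t$ is

$$\Psi_t:=\sum_i f_i(\ell_{i,t},y_{i,t-1},y_{i,t};s_{i,t})+\sum_e G_e(X_{e,t}). \tag{4}$$

Local decisions such as generation, energy trading and incentive payments are minimized out inside $f_i$. We assume the following.

**(as1)** Each $\mathcal Z_i$ is compact and convex, and contains $(0,0)$. Any reachable level can be returned to zero in a bounded number of slots. Each $f_i(\cdot\,;s)$ is finite, continuous and convex on the set of nonnegative loads satisfying (2) and pairs in $\mathcal Z_i$. Each $G_e$ is convex and nondecreasing on $[0,\bar X_e]$.

**(as2)** In a suitable monetary unit, $G_e$ is 1-Lipschitz, $f_i$ is 1-Lipschitz in the load for $\|\cdot\|_1$, and $|f_i(\cdot\,;s)-f_i(\cdot\,;\tilde s)|\le1$ for all states $s,\tilde s$.

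The model of [1] takes this form when its workload buffers are finite, though arbitrarily large, and its workload balance equations may be violated at a finite price. Battery, bandwidth and throughput limits remain hard. No smoothness or strong convexity is required.

### 2.3 Random Inputs and Information

**(as3)** The processes $\{s_{i,t}\}_t$ are mutually independent, stationary, finite-state Markov chains. For each node, two copies of its chain admit a Markovian coupling under which they meet in expected time at most $\theta$ from any pair of states, and stay together afterwards. We take $\theta\ge1$.

Every irreducible aperiodic finite chain has a finite $\theta$, and i.i.d. inputs have $\theta=1$. Note that $\theta$ concerns a single node.

Write $s_t:=(s_{i,t})_i$. A policy is *causal* if its slot-$t$ decisions depend only on $s_1,\ldots,s_t$ and on independent randomness. By Jensen's inequality, averaging out that randomness preserves feasibility and does not increase the expected cost.

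A causal policy is a *$K$-round policy* if $y_{i,t}$ depends only on the state histories of nodes within $K$ hops of $i$, and $x_{e,t}$ depends only on those of nodes within $K$ hops of both endpoints of $e$. It can be executed by forwarding states to neighbors $K$ times per slot.

## 3 Stochastic Load Balancing with Static Link Weights

The benchmark is the centralized optimum with all storage limits enforced:

$$\Psi^*:=\inf_{\text{causal policies}}\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\Psi_t]\quad\text{s.t. (1)–(3)}. \tag{5}$$

For the policies we construct, $\bar\Psi$ denotes the corresponding limit superior.

### 3.1 Problem Relaxation

Extend $f_i$ to all $\ell\in\mathbb R^m$ by

$$f_i(\ell,y,y';s):=\min_{\tilde\ell\ge0,\ \|\tilde\ell\|_1\le\bar\ell_i}\ f_i(\tilde\ell,y,y';s)+3\|\ell-\tilde\ell\|_1. \tag{6}$$

The extension is convex and 3-Lipschitz in $\ell$, and it still varies by at most one with the state. Call a decision *relaxed* if it satisfies (1) and (3).

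**Lemma 1.** *Given a relaxed decision, multiply the flow on each link $e=\{i,j\}$ by $\min\{1,\bar\ell_i/\|\ell_i\|_1,\bar\ell_j/\|\ell_j\|_1\}$. The result is feasible and costs no more.*

*Proof.* Feasibility is immediate, and link costs do not increase. Let $\ell_i'$ be the new loads, and let $\tilde\ell_i$ attain (6). The removed flow is at most $\sum_i(\|\ell_i\|_1-\bar\ell_i)^+\le\sum_i\|\ell_i-\tilde\ell_i\|_1$. Each link has two endpoints, so $\sum_i\|\ell_i'-\tilde\ell_i\|_1\le3\sum_i\|\ell_i-\tilde\ell_i\|_1$. The claim follows from (as2). □

### 3.2 Decomposing a Causal Policy

Fix a feasible deterministic causal policy on $T$ slots. Let $N:=nT$, and let $s$ be the array of all $N$ local states. For caps $z_{e,t}\ge0$, define the *overflow*

$$r_{e,t}:=(1-z_{e,t}/X_{e,t})^+x_{e,t},$$

with $r_{e,t}=0$ if $X_{e,t}=0$. A *port* is a triple $a=(i,q,t)$ of a node, a class and a slot. Its overflow load is $h_a:=\sum_{e\ni i}r_{e,q,t}$. There are $mN$ ports, with $0\le h_a\le1$ and $\|h\|_1\le N$.

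The first step finds side information under which overflows are rare and their loads are weakly correlated. Mutual information is measured in nats.

**Lemma 2.** *For $\tau,\delta\in(0,1)$, there are a random variable $A$, jointly distributed with $s$, and caps $z_{e,t}(A)\in[0,\bar X_e]$ such that*

$$I(A;s)\le\delta N/2,\qquad \mathbb E\|\mathrm{Cov}(h\mid A)\|_F^2\le6N/\delta,$$

$$\Pr(X_{e,t}>z_{e,t}\mid A)\le\tau,\qquad \tau\,\mathbb E z_{e,t}\le\mathbb EX_{e,t}\quad\text{for all }e,t.$$

*Proof.* See Appendix A. □

Weak correlation allows the overflow to be spread over the links in proportion to its conditional mean.

**Lemma 3.** *In Lemma 2, suppose $\tau\le\beta^2$ for some $\beta\in(0,1)$, and put $\nu:=\beta^{-2}\sqrt{6\tau/\delta}$. There are flows $x^\circ_t$, determined by $(A,x_t)$ and satisfying (1), such that:*

*(a) $X^\circ_{e,t}\le W_{e,t}(A)$, where $\mathbb EW_{e,t}\le(2/\tau)\,\mathbb EX_{e,t}$;*

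*(b) $\mathbb E\sum_{i,t}\|\ell^\circ_{i,t}-\ell_{i,t}\|_1\le(2m\beta+\sqrt{m\nu/\beta})N$;*

*(c) $\mathbb E\sum_{e,t}[G_e(X^\circ_{e,t})-G_e(X_{e,t})]\le\nu N$.*

*Proof.* See Appendix B. □

These flows are not causal, because $A$ depends on the future. The remedy is to draw $A$ in advance, independently of the true input, and to edit the input online so that it fits the drawn value.

**Lemma 4.** *There is a pair $(A',s')$ with the law of $(A,s)$ such that each $s'_t$ is a function of $s_1,\ldots,s_t$, of $A'$, and of auxiliary randomness. The variable $A'$ and the auxiliary randomness are jointly independent of $s$, and*

$$\sum_{i,t}\Pr(s'_{i,t}\ne s_{i,t})\le\theta\sqrt{N\,I(A;s)/2}.$$

*If $T=1$, the bound holds with $\theta=1$.*

*Proof.* See Appendix C. □

### 3.3 Static Link Weights

**Proposition 1.** *Assume (as1)–(as3), and let $\gamma\in(0,1)$. Every feasible causal policy $(x,y)$ on $T$ slots can be replaced by a feasible deterministic causal policy $(\tilde x,\tilde y)$ whose expected total cost is larger by at most $\gamma nT$, and which satisfies, almost surely,*

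$$\tilde X_{e,t}\le C\,\mathbb EX_{e,t},\qquad C=C(m,\theta,\gamma)=O(\theta^2m^8\gamma^{-12}). \tag{7}$$

*Moreover, $\mathbb E\tilde y_{i,t}=\mathbb Ey_{i,t}$, and $\tilde y_T=0$ almost surely if $y_T=0$ almost surely. If $T=1$, one may take $\theta=1$.*

*Proof.* We may take the given policy to be deterministic. Set

$$\delta=\frac{\gamma^2}{4\theta^2},\quad \beta=\frac{\gamma}{24m},\quad \nu=\frac{\beta\gamma^2}{144m},\quad \tau=\frac{\delta\nu^2\beta^4}{6},\quad C=\frac2\tau .$$

Generate $(A',s')$ by Lemma 4. Play the original storage decisions and the flows of Lemma 3, both evaluated at $(A',s')$. This is a relaxed randomized causal policy for the true input $s$.

If costs were charged at $s'$, Lemma 3 and (6) would bound the expected excess by $(6m\beta+3\sqrt{m\nu/\beta}+\nu)N\le3\gamma N/4$. Charging them at $s$ adds at most one per edited state. By Lemmas 2 and 4, this adds at most $\theta\sqrt\delta\,N/2=\gamma N/4$ in expectation.

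Now average the decisions over $A'$ and the auxiliary randomness, with $s$ fixed. Causality, (1) and (3) are preserved, and the expected cost does not increase. Since $A'$ is independent of $s$, Lemma 3(a) bounds the averaged flow by the constant $\mathbb EW_{e,t}\le C\,\mathbb EX_{e,t}$. The claims on $\tilde y$ hold because $s'$ has the law of $s$. Finally, apply Lemma 1. □

**Corollary 1.** *There are weights $w_e\ge0$ and a feasible deterministic causal policy with $\bar\Psi\le\Psi^*+2\gamma n$ such that*

$$\sum_{e\ni i}w_e\le\bar\ell_i\ \ \text{for all }i,\qquad X_{e,t}\le Cw_e\ \ \text{for all }e,t. \tag{8}$$

*After finitely many slots, its decisions are a time-invariant function of finitely many recent states.*

*Proof.* Truncate a near-optimal policy for (5) and return its storage to zero. For a suitably large $T$, this gives a $T$-slot policy with $y_T=0$ and expected average cost at most $\Psi^*+\gamma n$. Let $w_e$ be the time average of its $\mathbb EX_{e,t}$, and apply Proposition 1.

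For $k=0,\ldots,T-1$, consider the policy that idles for $k$ slots and then repeats the resulting block policy. By stationarity, each has $\bar\Psi\le\Psi^*+2\gamma n$. Their average is feasible and obeys the same bound by convexity. At any time, each position of the block occurs at most once among these $T$ policies, and exactly once from slot $T$ on. This gives (8) and time invariance. □

## 4 Real-Time Distributed Load Balancing

The policy of Corollary 1 still observes the entire network. We now use (8) to remove that dependence.

### 4.1 Localization by Averaging over Radii

**Proposition 2.** *Assume (as1), (as2), and mutual independence of the local input processes. Let a feasible deterministic causal policy satisfy (8) with some $C\ge1$, and put $L:=1+\ln(mC)$. For every $K\ge1$, there is a feasible $(K+1)$-round policy whose expected cost in each slot is larger by at most $9LU/K$.*

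*Proof.* For a node set $S$, let $\mathbb E_S$ denote conditional expectation given the entire state trajectories of the nodes in $S$. By independence, $\mathbb E_S$ maps a function of $s_1,\ldots,s_t$ to a function of the histories of $S$ up to slot $t$.

Let $\mathcal N_k(i)$ be the ball of radius $k$ around $i$. For $e=\{i,j\}$, put $\mathcal N_k(e):=\mathcal N_k(i)\cap\mathcal N_k(j)$. Define

$$\mathcal A_i:=\frac1K\sum_{k=1}^K\mathbb E_{\mathcal N_k(i)},\qquad \mathcal A_e:=\frac1K\sum_{k=1}^K\mathbb E_{\mathcal N_k(e)}.$$

Play $\mathcal A_ex_{e,t}$ on link $e$ and $\mathcal A_iy_{i,t}$ at node $i$. The operators do not depend on $t$, so convexity gives (1) and (3). This is a relaxed $K$-round policy.

By Jensen's inequality, expected link costs do not increase. Neither would expected node costs if node $i$ had load $\mathcal A_i\ell_{i,t}$, because every $\mathcal N_k(i)$ contains $i$. Hence the excess cost is at most

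$$3\sum_i\sum_{e\ni i}\sum_q\mathbb E\big|(\mathcal A_i-\mathcal A_e)x_{e,q,t}\big|. \tag{9}$$

For $e\ni i$, the sets interlace:

$$\mathcal N_1(e)\subseteq\mathcal N_1(i)\subseteq\mathcal N_2(e)\subseteq\mathcal N_2(i)\subseteq\cdots.$$

Thus $K(\mathcal A_i-\mathcal A_e)x_{e,q,t}$ is the sum of every other increment of a Doob martingale of $x_{e,q,t}$. Burkholder's inequality [20] states that, for $1<p\le2$, multiplying the increments of a real martingale by constants in $[-1,1]$ increases its $L^p$ norm by a factor of at most $1/(p-1)$. With $p=1+1/L$, it gives

$$\mathbb E|(\mathcal A_i-\mathcal A_e)x_{e,q,t}|\le(L/K)\,\|x_{e,q,t}\|_{L^p}.$$

By (8), $\mathbb Ex_{e,q,t}^p\le(Cw_e)^{p-1}\mathbb Ex_{e,q,t}$. Hölder's inequality now yields

$$\sum_{e\ni i}\sum_q\|x_{e,q,t}\|_{L^p}\le\Big(mC\sum_{e\ni i}w_e\Big)^{1-1/p}\Big(\sum_{e\ni i}\mathbb EX_{e,t}\Big)^{1/p}\le(mC)^{1/(L+1)}\bar\ell_i\le3\bar\ell_i .$$

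So (9) is at most $9LU/K$. Lemma 1 restores (2) with one more round. □

### 4.2 Restriction to a Sparse Subnetwork

**Proposition 3.** *Assume (as1)–(as3), that every $G_e$ is linear, and that $\bar X_e\ge1$ for all $e$. With $\gamma$ and $C$ as in Proposition 1, some fixed subnetwork of maximum degree at most $D:=1+mC/\gamma^3$ supports a feasible deterministic causal policy with $\bar\Psi\le\Psi^*+11\gamma n$.*

*Proof.* Start from Corollary 1 and let $R:=mC/\gamma^2$. Keep each link independently with probability $p_e:=\min\{1,Rw_e\}$, and divide the flows on kept links by $p_e$. By (8), these flows are at most one, so (1) holds. Expected link costs are unchanged.

For fixed inputs, the new load of a node is unbiased. Its total variance is at most $\sum_{e\ni i:\,0<p_e<1}X_{e,t}^2/p_e\le C/R$. Its expected $\|\cdot\|_1$ error is therefore at most $\sqrt{mC/R}=\gamma$.

Next delete every kept link that has an endpoint with more than $D=1+R/\gamma$ kept links. Given that $e$ is kept, the mean number of other kept links at either endpoint is at most $R$. By Markov's inequality, $e$ is then deleted with probability at most $2\gamma$. This changes the loads by at most $2\gamma n$ in expectation.

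The expected excess per slot is thus at most $3(\gamma+2\gamma)n$. For each outcome of the sampling, the expected slot cost is eventually constant in $t$. Choose the best outcome and apply Lemma 1. □

### 4.3 Accelerated Solver with Learned Weights

The preceding policies depend on the input statistics. Useful weights can, however, be learned online when the storage has the following structure.

**(as4)** For some $B\ge2$ and $d\ge1$, $\mathcal Z_i=\{(y,y'): y,y'\in[-B,B]^d,\ \|y'-y\|_\infty\le1\}$. The cost $f_i$ depends on $(y,y')$ only through $\Delta:=y'-y$, and is 1-Lipschitz in $\Delta$ for $\|\cdot\|_1$.

As in [1], storage is priced linearly in its level. With $\mu:=2/(B-1)$, define

$$\phi_{i,t}(\ell):=\min_{\|\Delta\|_\infty\le1}f_i(\ell,\Delta;s_{i,t})+\mu\, y_{i,t-1}^\top\Delta, \tag{10}$$

and let $\Phi_t(x):=\sum_i\phi_{i,t}(\ell_i)+\sum_eG_e(X_e)$. The conjugate $\phi^*_{i,t}$ is infinite outside $[-3,3]^m$. For link weights $v_e>0$, consider

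$$\mathcal L_t(x,\pi;v):=\sum_e\Big[G_e(X_e)+\frac{\|x_e\|^2}{2v_e}\Big]+\sum_i\big[\pi_i^\top\ell_i-\phi^*_{i,t}(\pi_i)\big].$$

Let $\mathcal D_t(\pi;v)$ be its minimum over $x\ge0$ satisfying (1), and let $x(\pi;v)$ be the unique minimizer. For $e=\{i,j\}$, both endpoints can compute $x_e(\pi;v)$ from $\pi_i+\pi_j$ and $v_e$.

The fast loop is an accelerated dual method with primal averaging, in the form of [21]. Put $\Lambda_i:=2\sum_{e\ni i}v_e$. Let $\alpha_0=1$, and define $\alpha_{k+1}\in(0,1)$ by $(1-\alpha_{k+1})/\alpha_{k+1}^2=1/\alpha_k^2$. Starting from $\pi^0=\zeta^0=0$ and $\bar x^0=0$, iterate

$$\begin{aligned}
x^k&=x\big((1-\alpha_k)\pi^k+\alpha_k\zeta^k;\,v\big),\\
\zeta_i^{k+1}&=\arg\max_\zeta\ \zeta^\top\ell_i(x^k)-\phi^*_{i,t}(\zeta)-\tfrac12\alpha_k\Lambda_i\|\zeta-\zeta_i^k\|^2,\\
\pi^{k+1}&=(1-\alpha_k)\pi^k+\alpha_k\zeta^{k+1},\qquad \bar x^{k+1}=(1-\alpha_k)\bar x^k+\alpha_kx^k .
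\end{aligned}\tag{11}$$

**Proposition 4.** *With $c:=72m/K^2$, the iterates satisfy $\Phi_t(\bar x^K)\le\mathcal D_t(\pi^K;v)+c\sum_ev_e$.*

*Proof.* See Appendix D. □

For fixed $\pi^K$, the right-hand side is convex and separable in $v$. Each link can therefore tune its own weight by online gradient descent. Learning through a convex upper bound is in the spirit of [22].

For $\epsilon\in(0,1)$, let $C_1:=C(m,1,\epsilon/(4\omega))$ and set

$$K:=\lceil17\sqrt{mC_1}/\epsilon\rceil,\qquad \underline v_e:=\min_{i\in e}\frac{\bar\ell_i}{\deg(i)},\qquad \bar v:=2C_1/\epsilon. \tag{12}$$

**Algorithm 1.** Load Balancing with Learned Link Weights

1. **Initialize** $v_{e,1}=\underline v_e$. In each slot $t$, perform steps 2–5.
2. **Signaling.** Each node observes its own state. The network runs $K$ iterations of (11) with weights $v_t$.
3. **Routing.** Neighbors exchange $\pi_i^K$ and $\|\ell_i(\bar x^K)\|_1$. The flows $\bar x^K$ are scaled as in Lemma 1 and dispatched.
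4. **Storage.** Each node applies a minimizer $\Delta_{i,t}$ of (10) at its actual load.
5. **Weights.** Each link sets $v_{e,t+1}$ to the projection onto $[\underline v_e,\bar v]$ of
$$v_{e,t}-t^{-1/2}\Big(c-\frac{\|x_e(\pi^K;v_t)\|^2}{2v_{e,t}^2}\Big).$$

## 5 Performance Guarantees

Combining the static weights with localization gives the main result.

**Theorem 1.** *Assume (as1)–(as3). For every $\epsilon\in(0,1)$, there is a feasible $K$-round policy with*

$$\bar\Psi\le\Psi^*+\epsilon U,\qquad K=O\Big(\frac1\epsilon\log\frac{2m\theta\omega}{\epsilon}\Big).$$

*If every $G_e$ is linear and $\bar X_e\ge1$ for all $e$, the policy can be chosen to send both traffic and messages only over a fixed subnetwork of maximum degree $O(\theta^2m^9(\omega/\epsilon)^{15})$.*

*Proof.* Take $\gamma=\epsilon/(22\omega)$, so that $11\gamma n=\epsilon U/2$. Apply Proposition 2, with its parameter $K$ set to $\lceil18L/\epsilon\rceil$, to the policy of Corollary 1. This adds at most $\epsilon U/2$ to the cost, and $L=O(\log(2m\theta\omega/\epsilon))$ by (7).

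For the second claim, use Proposition 3. Its policy satisfies (8) on the subnetwork, with $w_e=\min_{i\in e}\bar\ell_i/D$ and with $D$ in place of $C$. Apply Proposition 2 on that subnetwork. □

The local policy uses the same storage as the benchmark, so the battery size puts no floor on the gap. Temporal correlation and capacity imbalance affect the number of rounds only logarithmically.

The second guarantee concerns the explicit algorithm.

**Theorem 2.** *Assume (as1)–(as4), and let $\epsilon\in(0,1)$. Algorithm 1 with the parameters (12) is feasible on every sample path. It uses $K+1=O(m^{9/2}\omega^6\epsilon^{-7})$ rounds per slot, with at most $m+1$ real numbers per message, and*

$$\bar\Psi\le\Psi^*+\epsilon U+46\,nd\,\theta/B .$$

*Proof.* See Appendix E. □

The last term is the counterpart of the gap in [1, Theorem 1]. That gap involves the recurrence time of the joint chain, which can be exponential in $n$. Under independence, the local quantity $\theta$ takes its place, and the algorithm does not need to know $\theta$.

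**Remark 1.** On a graph of maximum degree $d_{\max}$, every feasible policy satisfies (8) with $C=d_{\max}$ and $w_e=\min_{i\in e}\bar\ell_i/d_{\max}$. Proposition 2 alone then gives $O(\epsilon^{-1}\log(2md_{\max}))$ rounds for arbitrary mutually independent inputs, including nonstationary and long-memory ones. The Markov assumption is used to remove the degree from this bound.

**Remark 2.** The polynomial exponents above are large and have not been optimized. They affect the number of rounds in Theorem 1 only by a constant factor.

## 6 Lower Bounds

Two examples on a ring with $n$ even mark the limits of Theorem 1. In both, $m=1$, $G_e=0$ and $\bar\ell_i=\bar X_e=1$, so that $U=n$ and $\omega=1$. The bounds hold even if the local policy is also given shared randomness and all states of all earlier slots.

### 6.1 Case Study 1: Independent Inputs

**Theorem 3.** *For every $K\ge1$ and every even $n\ge256(K+1)$, there is an instance satisfying (as1)–(as3) with $\theta=1$ on which every $K$-round policy has $\bar\Psi\ge\Psi^*+U/(256(K+1))$.*

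*Proof.* Put $k:=K+1$ and $\eta:=1/(16\sqrt k)$. There is no storage, the states are i.i.d. uniform signs, and $f_i(\ell;s)=|\ell-\frac12-(-1)^i\eta s|$. Fix a slot. Let $x_i$ be the flow between nodes $i$ and $i+1$, and set $\xi_i:=(-1)^i(x_i-\frac14)$. The cost of node $i$ is then $|\xi_i-\xi_{i-1}-\eta s_i|$.

A centralized policy can use the grid $(-\frac14+\eta\mathbb Z)\cap[-\frac14,\frac14]$, which has at least $1/(2\eta)$ points and gives feasible flows. Draw $\xi_0$ uniformly from it. For $i=1,\ldots,n-1$, set $\xi_i=\xi_{i-1}+\eta s_i$ if this lies in the grid, and $\xi_i=\xi_{i-1}$ otherwise. Each $\xi_i$ is uniform, so a step is blocked with probability at most $2\eta$. The node closing the ring costs at most one. Hence $\Psi^*\le2\eta^2n+1=n/(128k)+1$.

Now consider a $K$-round policy and the nodes $j+1,\ldots,j+4k$. Their total cost is at least $|\xi_{j+4k}-\xi_j-\eta\sum_{i=j+1}^{j+4k}s_i|$. The middle $2k$ signs are independent of all other terms in this expression. Their sum is symmetric and has mean absolute value at least $\sqrt k$, by the Khintchine inequality with constant $1/\sqrt2$. Averaging over $j$ gives $\bar\Psi\ge n\eta\sqrt k/(4k)=n/(64k)$. The gap is at least $n/(128k)-1\ge n/(256k)$. □

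### 6.2 Case Study 2: Spatially Dependent Inputs

**Proposition 5.** *For every even $n\ge4$, there is an instance satisfying (as1) and (as2) on which every $K$-round policy with $K<n/2$ has $\bar\Psi\ge\Psi^*+U/18$. Its joint input is an ergodic Markov chain, and each local input is i.i.d. over time.*

*Proof.* Let the prices $p_{i,t}$ be independent and uniform on $\{-\frac12,0,\frac12\}$. Node $i$ has a battery $y_{i,t}\in[0,1]$ and cost $p_{i,t}(y_{i,t}-y_{i,t-1})$. Its state is $s_{i,t}=(p_{i,t},p_{i+n/2,t+1})$, so it sees the next price of the opposite node. The claims about the input are immediate.

Up to a bounded term, the cumulative cost of node $i$ is $\sum_ty_{i,t}(p_{i,t}-p_{i,t+1})$. A centralized policy knows $p_{i,t+1}$ and earns $\mathbb E(p_{i,t+1}-p_{i,t})^+=2/9$ per slot. With $K<n/2$, that price is independent of the information available to node $i$, which therefore earns at most $\mathbb E(-p_{i,t})^+=1/6$. □

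## 7 Conclusion

Under convex costs with bounded marginal prices and independent Markov inputs, the centralized causal optimum of geographical load balancing can be approached with local information alone. For fixed $m$, $\theta$ and $\omega$, the worst-case number of rounds per slot lies between orders $1/\epsilon$ and $\epsilon^{-1}\log(1/\epsilon)$, whatever the size, density and storage capacity of the network. The static link weights behind this result also yield an explicit statistics-free algorithm, with more rounds and a storage-dependent gap. It remains open whether the logarithm is necessary, and whether the guarantee of Theorem 1 can be attained with efficient computation.

## Appendix A: Proof of Lemma 2

We alternate between raising the caps and observing the overflow loads in Gaussian noise. Let $\sigma:=\delta/N$, let $A_0$ be constant, and put $z^{-1}:=0$. For $k=0,\ldots,N$, proceed as follows.

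- For each $(e,t)$, let $z^k_{e,t}$ be the smallest $z\ge z^{k-1}_{e,t}$ with $\Pr(X_{e,t}>z\mid A_k)\le\tau$. It is at most $\bar X_e$.
- Let $h^k$ be the overflow loads for the caps $z^k$, and put $\Sigma_k:=\mathrm{Cov}(h^k\mid A_k)$.
- Set $A_{k+1}:=(A_k,\sqrt\sigma\,h^k+g_k)$, where $g_k$ is a fresh standard Gaussian vector.

Since $\|h^k\|^2\le\|h^k\|_1\le N$, we have $\mathrm{tr}\,\Sigma_k\le N$.

*Caps.* Omitting the indices $e,t$, minimality of $z^k$ gives

$$\tau(z^k-z^{k-1})\le\int_{z^{k-1}}^{z^k}\Pr(X>z\mid A_k)\,dz=\mathbb E\big[(X-z^{k-1})^+-(X-z^k)^+\mid A_k\big].$$

Taking expectations and summing shows that $\tau\,\mathbb Ez^k\le\mathbb EX$ for every $k$.

*Information.* Given $A_k$, the vector $h^k$ is a function of $s$. The Gaussian channel bound gives

$$I(A_{k+1};s\mid A_k)\le\tfrac12\mathbb E\ln\det(\mathbf I+\sigma\Sigma_k)\le\sigma N/2.$$

By the chain rule, $I(A_k;s)\le\delta N/2$ for $k\le N$.

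*Covariance.* Given $A_k$, the best affine estimator of $h^k$ from the new observation has error covariance $\Sigma_k-\sigma\Sigma_k^2(\mathbf I+\sigma\Sigma_k)^{-1}$. The conditional mean does at least as well, and $\sigma\|\Sigma_k\|_{\rm op}\le1$. Hence

$$\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(h^k\mid A_{k+1})\le\mathbb E\,\mathrm{tr}\,\Sigma_k-\tfrac\sigma2\,\mathbb E\|\Sigma_k\|_F^2. \tag{13}$$

For random variables $0\le V'\le V\le1$, we have $\mathrm{Var}\,V'\le\mathrm{Var}\,V+2\mathbb E(V-V')$. Apply this, given $A_{k+1}$, to each coordinate of $h^{k+1}\le h^k$. Together with (13), it shows that $\Omega_k:=\mathbb E\,\mathrm{tr}\,\Sigma_k+2\mathbb E\|h^k\|_1$ satisfies

$$\Omega_{k+1}\le\Omega_k-\tfrac\sigma2\,\mathbb E\|\Sigma_k\|_F^2 .$$

Since $0\le\Omega_k\le3N$, some $k<N$ has $\mathbb E\|\Sigma_k\|_F^2\le6/\sigma=6N/\delta$. Take $A=A_k$ and $z=z^k$. □

## Appendix B: Proof of Lemma 3

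*Construction.* For ports $a=(i,q,t)$ and $b=(j,q,t)$ joined by a link $e=\{i,j\}$, let $\rho_{ab}:=\mathbb E[r_{e,q,t}\mid A]$. All other entries of the symmetric matrix $\rho$ are zero. Its row sums are $\bar h_a:=\mathbb E[h_a\mid A]\le1$. Its entries are at most $\tau$, because an overflow is at most one and is nonzero with conditional probability at most $\tau$. Therefore

$$\|\rho\|_{\rm op}\le1,\qquad\|\rho\|_F^2\le\tau N.$$

Set $\kappa_a:=h_a/\bar h_a$ if $\bar h_a\ge\beta$, and $\kappa_a:=1$ otherwise. Then $0\le\kappa_a\le1/\beta$ and $\mathbb E[\kappa_a\mid A]=1$. The matrix $S:=\mathrm{Cov}(\kappa\mid A)$ satisfies $\|S\|_F\le\beta^{-2}\|\mathrm{Cov}(h\mid A)\|_F$. Lemma 2 thus gives

$$\mathbb E\big[\|\rho\|_F\|S\|_F\big]\le\nu N. \tag{14}$$

Define the new flows by

$$x^\circ_{e,q,t}:=x_{e,q,t}-r_{e,q,t}+\rho_{ab}\kappa_a\kappa_b .$$

They are nonnegative and depend only on $(A,x_t)$.

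*Part (a) and bandwidth.* Fix $(e,t)$ and omit these indices. Put $\bar r:=\mathbb E[(X-z)^+\mid A]=\sum_q\rho_{ab}$ and $r^\circ:=\sum_q\rho_{ab}\kappa_a\kappa_b$. Then

$$X^\circ=\min\{X,z\}+r^\circ\le z+\bar r/\beta^2=:W.$$

Since $\tau\le\beta^2$, Lemma 2 gives $\mathbb EW\le(2/\tau)\mathbb EX$.

Let $p:=\Pr(X>z\mid A)$. If $p=0$, the flow is almost surely unchanged. Otherwise $p\le\beta^2$ implies

$$r^\circ\le\bar r/p=\mathbb E[X-z\mid X>z,A]\le\bar X-z, \tag{15}$$

so (1) holds.

*Part (b).* The new overflow load at port $a$ is $\kappa_a\bar h_a+\kappa_a\xi_a$, where $\xi:=\rho(\kappa-\mathbf 1)$. If $\bar h_a\ge\beta$, then $\kappa_a\bar h_a=h_a$. Otherwise $\mathbb E[|\kappa_a\bar h_a-h_a|\mid A]\le2\beta$. These terms contribute at most $2m\beta N$.

Next, $\mathbb E[\|\xi\|^2\mid A]=\mathrm{tr}(\rho^2S)\le\|\rho\|_{\rm op}\|\rho\|_F\|S\|_F$. By (14), $\mathbb E\|\xi\|^2\le\nu N$. Also $\mathbb E\kappa_a^2\le1/\beta$. The Cauchy–Schwarz inequality gives $\mathbb E\sum_a\kappa_a|\xi_a|\le N\sqrt{m\nu/\beta}$.

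*Part (c).* Fix $(e,t)$ with $p>0$, and let $\Gamma(r):=G_e(z+r)-G_e(z)$. Then $G_e(X)=G_e(\min\{X,z\})+\Gamma((X-z)^+)$. By convexity, $G_e(X^\circ)\le G_e(\min\{X,z\})+\Gamma(r^\circ)$.

Put $\lambda:=\mathbb E[\Gamma((X-z)^+)\mid A]/\bar r\in[0,1]$. Using $\Gamma(0)=0$, (15), and then Jensen's inequality on the event $X>z$, we get

$$\Gamma(r^\circ)\le r^\circ\,\frac{\Gamma(\bar r/p)}{\bar r/p}\le\lambda r^\circ .$$

Consequently,

$$\mathbb E[G_e(X^\circ)-G_e(X)\mid A]\le\lambda\big(\mathbb E[r^\circ\mid A]-\bar r\big)\le\sum_q\rho_{ab}|S_{ab}|.$$

The sum over $(e,t)$ is at most $\|\rho\|_F\|S\|_F$, and (14) completes the proof. □

## Appendix C: Proof of Lemma 4

Draw $A'$ with the law of $A$, independently of $s$. Process the entries $(i,t)$ by increasing $t$, and by increasing $i$ within a slot.

Let $Q_{i,t}$ be the conditional law of $s_{i,t}$ given $A$ and the earlier entries of $s$, evaluated at $A'$ and the earlier entries of $s'$. Let $P_{i,t}$ be the transition law of chain $i$ from $s'_{i,t-1}$, or its stationary law if $t=1$. After observing $s_{i,t}$, take two steps.

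1. If $t=1$, put $\hat s_{i,t}:=s_{i,t}$. Otherwise, draw $\hat s_{i,t}$ as the second component of one step of the coupling in (as3) from $(s_{i,t-1},s'_{i,t-1})$, conditioned on the first component being $s_{i,t}$.
2. Draw $s'_{i,t}$ as the second component of a maximal coupling of $P_{i,t}$ and $Q_{i,t}$, conditioned on the first component being $\hat s_{i,t}$.

The procedure is causal. By (as3), given everything processed earlier, $s_{i,t}$ has its own transition law, or its stationary law if $t=1$. Hence $\hat s_{i,t}$ has conditional law $P_{i,t}$, and $s'_{i,t}$ has conditional law $Q_{i,t}$. It follows that $(A',s')$ has the law of $(A,s)$.

The chain rule gives $\sum_{i,t}\mathbb E\,\mathrm{KL}(Q_{i,t}\|P_{i,t})=I(A;s)$. By the Pinsker and Cauchy–Schwarz inequalities,

$$\sum_{i,t}\Pr(\hat s_{i,t}\ne s'_{i,t})\le\sqrt{N\,I(A;s)/2}. \tag{16}$$

This settles the case $T=1$.

In general, let $M_i(\cdot,\cdot)\le\theta$ be the expected meeting time of the coupling, and put $M_{i,t}:=\mathbb EM_i(s_{i,t},s'_{i,t})$. The function $M_i$ vanishes on the diagonal. Off the diagonal, it is at least one and decreases in expectation by one per coupled step. Therefore $M_{i,1}\le\theta\Pr(\hat s_{i,1}\ne s'_{i,1})$ and, for $t\ge2$,

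$$M_{i,t}\le M_{i,t-1}-\Pr(s_{i,t-1}\ne s'_{i,t-1})+\theta\Pr(\hat s_{i,t}\ne s'_{i,t}).$$

Sum over $t$, use $M_{i,T}\ge\Pr(s_{i,T}\ne s'_{i,T})$, and then sum over $i$ and apply (16). □

## Appendix D: Proof of Proposition 4

We include the standard argument, omitting $t$ and $v$. Write $\|\zeta\|_\Lambda^2:=\sum_i\Lambda_i\|\zeta_i\|^2$.

The term of $\mathcal D$ belonging to $e=\{i,j\}$ is a concave function of $\pi_i+\pi_j$ with a $v_e$-Lipschitz gradient. The sum of the link terms is thus 1-smooth for $\|\cdot\|_\Lambda$. Linearize it at $(1-\alpha_k)\pi^k+\alpha_k\zeta^k$. Then use concavity of $\mathcal L(x^k,\cdot)$ and the optimality of $\zeta^{k+1}$. For every $\zeta$ at which all $\phi_i^*$ are finite,

$$\begin{aligned}
\mathcal D(\pi^{k+1})&\ge\mathcal L(x^k,\pi^{k+1})-\tfrac12\alpha_k^2\|\zeta^{k+1}-\zeta^k\|_\Lambda^2\\
&\ge(1-\alpha_k)\mathcal D(\pi^k)+\alpha_k\mathcal L(x^k,\zeta)+\tfrac12\alpha_k^2\big(\|\zeta-\zeta^{k+1}\|_\Lambda^2-\|\zeta-\zeta^k\|_\Lambda^2\big).
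\end{aligned}$$

Terms multiplied by $1-\alpha_0=0$ are omitted. Let $E_k:=\mathcal L(\bar x^k,\zeta)-\mathcal D(\pi^k)$. Convexity in $x$ gives

$$\frac{E_{k+1}}{\alpha_k^2}+\tfrac12\|\zeta-\zeta^{k+1}\|_\Lambda^2\le\frac{1-\alpha_k}{\alpha_k^2}E_k+\tfrac12\|\zeta-\zeta^k\|_\Lambda^2 .$$

This telescopes. Since $\alpha_{K-1}\le2/(K+1)$ and $\|\zeta\|_\Lambda^2\le36m\sum_ev_e$, we obtain $E_K\le c\sum_ev_e$. Finally, $\sup_\zeta\mathcal L(\bar x^K,\zeta)\ge\Phi(\bar x^K)$. □

## Appendix E: Proof of Theorem 2

*Feasibility.* Lemma 1 gives (1) and (2). If a storage coordinate exceeds $B-1$, its price in (10) exceeds 2. By (as4), every minimizer then changes that coordinate by $-1$. The lower boundary is symmetric, so (3) holds. The round count follows from (7) and (12).

*A comparison rule.* Put $\gamma=\epsilon/(4\omega)$. As in Corollary 1, take a block policy that ends at zero storage and has expected average cost at most $\Psi^*+\gamma n$. For each joint state $s$, average $\mathbb E[(x_t,\Delta_t)\mid s_t=s]$ over the slots of the block. This is a feasible one-slot policy. Its storage change has mean zero, and its expected cost is at most $\Psi^*+\gamma n$ by Jensen's inequality.

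Apply Proposition 1 with $T=1$, and let $w_e$ be the mean flows of the one-slot policy. We obtain a feasible rule $(x^\circ(s),\Delta^\circ(s))$ that satisfies (8) with the constant $C_1$. It has $\mathbb E\Delta^\circ=0$, and its cost $\Psi^\circ(s)$ satisfies $\mathbb E\Psi^\circ\le\Psi^*+\epsilon U/2$.

*Learning the weights.* Let $\pi_t^K$ be the final dual iterate in slot $t$, and define $H_t(v):=\mathcal D_t(\pi_t^K;v)+c\sum_ev_e$. This function is convex, because $\|x_e\|^2/v_e$ is jointly convex. Step 5 is projected gradient descent on $H_t$. Comparison with $x_e=0$ shows that $\|x_e(\pi_t^K;v)\|/v_e\le12\sqrt m$, so the gradients are bounded.

Projected gradient descent with steps $t^{-1/2}$, bounded gradients and a compact convex domain has $o(T)$ regret on every sequence of convex losses [23]. Hence, on every sample path and with a uniform remainder,

$$\sum_{t\le T}H_t(v_t)\le\sum_{t\le T}H_t(v^*)+o(T),\qquad v^*_e:=\underline v_e+C_1w_e/\epsilon\in[\underline v_e,\bar v].$$

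Each of $\sum_eX_e^\circ$, $\sum_ew_e$ and $\sum_e\underline v_e$ is at most $U/2$. By (8) and (12),

$$\sum_e\frac{\|x^\circ_e\|^2}{2v^*_e}\le\frac{\epsilon U}4,\qquad c\sum_ev^*_e\le\frac{\epsilon U}4 .$$

Weak duality therefore gives $H_t(v^*)\le\Phi_t(x^\circ(s_t))+\epsilon U/2$.

The minimizations in (6) and (10) commute, so Lemma 1 also applies to $\Phi_t$. Stack the storage vectors of all nodes. Proposition 4 then gives $\Psi_t+\mu y_{t-1}^\top\Delta_t\le H_t(v_t)$. Combining these bounds,

$$\sum_{t\le T}\Psi_t\le\sum_{t\le T}\Big[\Psi^\circ(s_t)+\frac{\epsilon U}2+\mu y_{t-1}^\top\Delta^\circ(s_t)-\mu y_{t-1}^\top\Delta_t\Big]+o(T). \tag{17}$$

*The storage terms.* First, $\sum_{t\le T}y_{t-1}^\top\Delta_t=\frac12\big(\|y_T\|^2-\sum_{t\le T}\|\Delta_t\|^2\big)\ge-ndT/2$.

For the other term, restrict each chain to the support of its stationary law. Let $P_i$ be its transition operator and put $J:=\lceil2\theta\rceil\le3\theta$. By (as3) and Markov's inequality, the rows of $P_i^J$ differ by at most $1/2$ in total variation. The same holds for the self-adjoint kernel $P_i^J(P_i^J)^*$, so its eigenvalues on mean-zero functions are at most $1/2$. Thus $P_i^J$ has $L^2$ norm at most $2^{-1/2}$ on mean-zero functions. The operator $P^J$, where $P:=\bigotimes_iP_i$, inherits this bound.

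Let $g$ be one coordinate of $\Delta^\circ$, so that $|g|\le1$ and $\mathbb Eg=0$. Put $\hat g:=\sum_{k\ge0}P^kg$. Then $g=\hat g-P\hat g$ and $\|\hat g\|_{L^2}\le J/(1-2^{-1/2})\le11\theta$. For the corresponding coordinates of $y$ and $\Delta$, the Markov property gives

$$\mathbb E[y_{t-1}g(s_t)]=\mathbb E[y_{t-1}\hat g(s_t)]-\mathbb E[y_t\hat g(s_{t+1})]+\mathbb E[\Delta_t\hat g(s_{t+1})].$$

The first two terms telescope, and the last is at most $11\theta$. Take expectations in (17), divide by $T$, and use $\mu\le4/B$. This yields

$$\bar\Psi\le\Psi^*+\epsilon U+\mu nd\big(11\theta+\tfrac12\big)\le\Psi^*+\epsilon U+46\,nd\,\theta/B .\qquad\square$$
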